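# Exponential Rates in Active Learning: A Characterization and a Typical-Case Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which pairs of a VC class and a data distribution can be actively learned at an exponential rate, with constants that may depend on the target. This answers a question of Balcan, Hanneke and Vaughan. We then show that for standard geometric classes, failure is confined to a null set of targets. Under *every* distribution, almost every linear separator with $D$ features can be learned with $O(D\log(1/\epsilon))$ labels as $\epsilon\to0$. Almost every Boolean combination of linear separators can be learned with $\operatorname{polylog}(1/\epsilon)$ labels.

## 1 Introduction

An active learner can find a threshold to error $\epsilon$ with $O(\log(1/\epsilon))$ labels. In the worst case, this saving disappears already for linear separators in the plane, which can require $\Omega(1/\epsilon)$ labels (Dasgupta, 2005).

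Balcan, Hanneke and Vaughan (2010) observed that such lower bounds change the target as $\epsilon$ shrinks. For a fixed target in a VC class, $o(1/\epsilon)$ labels always suffice. They called a class and a distribution *learnable at an exponential rate* when polylogarithmically many labels suffice, with a constant depending on the target. They asked for necessary and sufficient conditions for this property, and suggested that it is typical in natural problems. We address both points.

What stands in the way of an exponential rate? The familiar obstacle is a set of well-separated hypotheses that no query splits evenly. With unlimited unlabeled data, that is not the only obstacle. Every such set may have a good query, while deciding which query to ask takes too many labels. We capture this with a *constellation*: a random set of hypotheses that each point is exponentially unlikely to split. Constellations determine the worst-case label complexity up to a square (Theorem 1). The rate is exponential exactly when the class has no completely metrizable subset with large constellations in every neighborhood (Theorem 2).

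How common is this obstruction? It occurs for linear separators in the plane. However, no distribution can make more than a null set of separators hard. One algorithm, with no knowledge of the distribution, learns almost every separator at the optimal rate $e^{-\Theta(n/D)}$ from $n$ labels (Theorem 3). Exponential rates also hold for almost every polytope, decision tree and threshold network of fixed size, again under every distribution (Theorem 4).

**Related work.** Balcan et al. (2010) showed that an exponential rate amounts to a countable decomposition into subclasses that have good self-verifying learners. We use their decomposition and aggregation method. It leaves open which subclasses have good learners, and when a decomposition exists. Hanneke (2012) gave general sufficient conditions through an extension of the disagreement coefficient.

Hanneke, Karbasi, Moran and Velegkas (2024) answered the distribution-free form of the question, characterizing the classes with exponential rates under all distributions. Once a class fails their criterion, as planar separators do, it does not tell us which distributions or targets remain easy.

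The closest parameter to ours is the splitting index of Dasgupta (2005), and we build on his splitting algorithm and lower bound. His bounds depend on the mass $\tau$ of the useful queries. The lower bound restricts learners with about $1/\tau$ unlabeled examples, and the upper bound grows with $\log(1/\tau)$. They therefore do not determine the label complexity when the pool is unlimited. Our algorithm also sets aside heavy balls of hypotheses, an idea used by Price and Zhou (2023). Wang and Dughmi (2026) and Sharma (2026) study membership queries, whereas our learners query only the pool.

Earlier exponential rates for linear separators assume a regular distribution, for example a nearly uniform one (Freund et al., 1997), a smooth one (Friedman, 2009), or a log-concave one (Balcan and Long, 2013). See Hanneke (2014) for a survey. To our knowledge, $o(1/\epsilon)$ was the best bound for arbitrary distributions, even for almost every target. The greedy rule in Theorem 3 is classical. The guarantees of Dasgupta (2004) and Gonen et al. (2013) compare it with the best strategy for the pool, whereas ours is an absolute bound.

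**Organization.** Section 2 gives the definitions, and Section 3 explains why single sets of hypotheses do not suffice. Sections 4 and 5 prove the characterization. Section 6 treats typical targets.

## 2 Definitions and Setting

Let $P$ be a distribution on $\mathcal X$. Classifiers are measurable maps to $\{-1,+1\}$, with distance $\rho(h,h'):=P(h\ne h')$. The class $C$ has VC dimension at most $d$, where $1\le d<\infty$. Labels come from a target $h^*\in C$, and $\operatorname{err}(h):=\rho(h,h^*)$.

A learner sees an infinite i.i.d. pool from $P$, adaptively requests at most $n$ labels, and returns any classifier. Learners are measurable and may be randomized. Until Section 6 they may depend on $P$, as in Balcan et al. (2010). By rejection sampling, they can then draw from any distribution with bounded density relative to $P$. Throughout, $\epsilon,\delta\in(0,1/3]$.

The *uniform label complexity* $\Lambda(V,\epsilon,\delta)$ of $V\subseteq C$ is the least $n\ge1$ for which some learner has error at most $\epsilon$, with probability at least $1-\delta$, for every target in $V$.

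A number $a\ge1$ is a *label exponent* of $(C,P)$ if one learner, given $(n,\delta)$, meets this guarantee for every $h^*\in C$ and every $\epsilon$ whenever
$$n\ge c_{h^*}\ln^a\frac1{\epsilon\delta}.$$
Here $c_{h^*}<\infty$ does not depend on $\epsilon$ or $\delta$. The pair is *learnable at an exponential rate* if it has a label exponent.

Let $F$ be a finite nonempty list of classifiers.

- $F$ is *$\epsilon$-spread* if each member is at distance at most $\epsilon$ from at most half of the members, itself included.
- A point $x$ *$s$-splits* $F$ if each of the two labels is given to $x$ by more than $|F|/s$ members.

A set $V$ has an *$(\epsilon,s)$-constellation* if, for every $\gamma>0$, there is a random $\epsilon$-spread list $F$ from $V$, taking finitely many values, with
$$P\Big\{x:\ \Pr_F[x\text{ $s$-splits }F]>2^{-s}\Big\}\le\gamma. \tag{1}$$
The *constellation number* $\kappa(V,\epsilon)$ is the supremum of such integers $s\ge2$, or $1$ if there are none. It is nondecreasing in $V$ and nonincreasing in $\epsilon$.

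In topological statements we identify classifiers at distance zero. The space of classifiers is complete, so the closure $\overline C$ is compact by Fact 1 in Appendix A. Moreover,
$$\kappa(\overline V,\epsilon)=\kappa(V,\epsilon). \tag{2}$$
To see this, replace the finitely many classifiers in (1) by close enough members of $V$. Distances above $\epsilon$ stay above $\epsilon$, and labels change only on a set of arbitrarily small mass.

We call $C$ *analytic* if it is an analytic subset of $\overline C$. This holds whenever $C=\{h_\theta\}$, with $\theta$ ranging over a Polish space and $h_\theta(x)$ jointly measurable, since $\theta\mapsto h_\theta$ is then a Borel map.

## 3 The Value of Rare Queries

Some rare queries are useful and others are not. A characterization can neither count them all nor ignore them all.

**Proposition 1.** *For every integer $s\ge2$ and every $0<\gamma\le1/(2s)$, there are a distribution $P$ and classes $V,V'$ of VC dimension at most $3$ with the following properties.*

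1. *Every set of two or more members of $V$ is $6$-split by a point of positive mass, yet $\kappa(V,1/s)\ge s$.*
2. *Some $(1/s)$-spread list from $V'$ is $s$-split only by points of total mass at most $\gamma$, yet $\Lambda(V',\gamma,\delta)\le\lceil\log_2s\rceil$.*

*Proof.* Take points $c_i$, $a_t$ and $p_{t,i}$, for $i\in[s]$ and $t\in[2^s]$. Each $c_i$ has mass $(1-\gamma)/s$, and the other points share mass $\gamma$ equally. Let $h_{t,i}\in V$ be positive exactly on $c_i$, on $a_1,\dots,a_t$, and on $p_{t,1},\dots,p_{t,i}$. Define $h'_{t,i}\in V'$ in the same way, but make it positive on $p_{t',1},\dots,p_{t',i}$ for every $t'$. Both classes have VC dimension at most one on each of the three groups of points.

Consider $F\subseteq V$ with $|F|\ge2$. If no value of $t$ accounts for more than half of $F$, some point $a_t$ has at least a quarter of $F$ on each side. Otherwise $f>|F|/2$ members share a value $t$, and some $p_{t,i}$ is positive for exactly $\lfloor f/2\rfloor>|F|/6$ members. In both cases $F$ is $6$-split.

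The list $F_t=(h_{t,i})_{i\in[s]}$ is $(1/s)$-spread, and only the points $p_{t,i}$ can $s$-split it. A uniformly random $t$ therefore satisfies (1).

The corresponding lists in $V'$ are also spread, and no $c_i$ $s$-splits them. Binary search on $p_{1,1},\dots,p_{1,s}$ finds $i$, which gives error at most $\gamma$. ∎

## 4 Uniform Case

### 4.1 Learning in the Absence of Constellations

If there is no constellation, a single change of measure gives every spread list a reasonable chance of being split. Let $A_F$ be the set of points that $s$-split $F$.

**Lemma 1.** *If $V$ has no $(\epsilon,s)$-constellation, there is a distribution $Q$, with bounded density relative to $P$, such that $Q(A_F)\ge2^{-s-1}$ for every $\epsilon$-spread list $F$ from $V$.*

Algorithm 1 takes its queries from $Q$. It ends by calling a subroutine SELECT, described in Appendix B.

**Lemma 2.** *Given $L$ classifiers and a confidence parameter $\delta$, SELECT uses at most $L\lceil18\ln(L/\delta)\rceil$ labels. With probability at least $1-\delta$, it returns one whose error is at most four times the smallest error among them.*

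> **Algorithm 1: SIEVE$(V,\epsilon,\delta)$**
>
> 1. Set $s\gets\kappa(V,\epsilon)+1$, $\ \ell\gets s+\ln(d/(\epsilon\delta))$ and $r\gets e^{-5\ell}$. Take $Q$ from Lemma 1.
> 2. Let $W$ be a maximal subset of $V$ whose pairwise distances under $(P+Q)/2$ exceed $r$. Set $G\gets\emptyset$.
> 3. While $W\neq\emptyset$:
>    - If $W$ is $\epsilon$-spread, draw $x\sim Q(\cdot\mid A_W)$, request its label, and remove the members of $W$ that disagree with it.
>    - Otherwise, pick $h\in W$ with more than half of $W$ within $\rho$-distance $\epsilon$. Add $h$ to $G$ and remove those members from $W$.
> 4. Return SELECT$(G,\delta/2)$.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every $P$ and every nonempty $V\subseteq C$,*
$$\frac{\kappa(V,2\epsilon)}8\ \le\ \Lambda(V,\epsilon,\delta)\ \le\ c_0\,d\Big(\kappa(V,\epsilon/8)+\ln\frac d{\epsilon\delta}\Big)^2.$$

### 4.2 Proof of Theorem 1

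*Lower bound.* Take a learner with budget $n=\Lambda(V,\epsilon,\delta)$, and suppose $V$ has a $(2\epsilon,s)$-constellation with $s\ge8n$.

Once the pool and the coins are fixed, the learner is a decision tree with fewer than $2^n$ query nodes. Choose $m$ so that, with probability at least $0.99$, all of these nodes query among the first $m$ pool points. Take $F$ from (1) with $\gamma=0.01/m$, independently of the pool and the coins. Draw the target uniformly from $F$.

With probability at least $0.98$, no node queries a point of the exceptional set in (1). In that case, the probability that some node $s$-splits $F$ is at most $2^{n-s}<0.01$.

Suppose no node does. At each node, one of the two answers is given by at most $|F|/s$ members. Hence all but a fraction $n/s\le1/8$ of the members reach the same leaf. The output at that leaf is within $\epsilon$ of at most half of $F$, because $F$ is $2\epsilon$-spread. The overall success probability is therefore at most
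$$0.02+0.01+\tfrac18+\tfrac12<\tfrac23,$$
a contradiction. In particular, $\kappa$ is finite, since passive learning shows that $\Lambda$ is finite.

*Proof of Lemma 1.* If there are no spread lists, take $Q=P$. Otherwise put $\tau=2^{-s-1}$. In $L_1(P)$, let $\mathcal K$ be the convex hull of the indicators of the sets $A_F$, over all $\epsilon$-spread lists $F$. Let $\mathcal N=\{f:f\le\tau\text{ a.e.}\}$.

By assumption, there is $\gamma>0$ with $P(f>2\tau)>\gamma$ for all $f\in\mathcal K$. So the convex sets $\mathcal K$ and $\mathcal N$ are at distance at least $\gamma\tau$. The Hahn–Banach theorem gives a nonzero $q\in L_\infty(P)$ with
$$\inf_{f\in\mathcal K}\int qf\,dP\ \ge\ \sup_{f\in\mathcal N}\int qf\,dP.$$
The right side is finite only if $q\ge0$ almost everywhere, and then it equals $\tau\int q\,dP$. Let $Q$ have density proportional to $q$. ∎

*Upper bound.* We show that SIEVE reaches error $8\epsilon$ with $O(d\ell^2)$ labels. Replacing $\epsilon$ by $\epsilon/8$ then gives the theorem.

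Since $\ell\ge2$, Fact 1 gives $1+\ln|W|\le B:=8d\ell$ at the start. Each query leaves $W$ nonempty and multiplies its size by less than $1-1/s$. Each other step more than halves it. So the loop makes at most $sB$ queries, and $|G|\le2B$. By Lemma 2, the total number of labels is $O(d\ell^2)$.

The initial $W$ contains some $h_0$ within $2r\le\epsilon$ of the target under both $P$ and $Q$. Given the past, a query falls where $h_0\ne h^*$ with probability at most $2r\cdot2^{s+1}$. Since $d\,2^s\le\delta e^\ell$, the probability that this ever happens is at most
$$sB\,2^{s+2}r\le32\,\delta\,\ell^2e^{-4\ell}\le\delta/2.$$
If it never happens, $h_0$ is removed only when some $h$ within $\epsilon$ of it enters $G$. This $h$ has error at most $2\epsilon$, and Lemma 2 completes the proof. ∎

## 5 Target-Dependent Case

### 5.1 The Characterization

Call $V$ *$a$-tame* if $\kappa(V,\epsilon)=O(\ln^a(1/\epsilon))$ as $\epsilon\to0$. Call $K$ *$a$-wild* if it is nonempty and completely metrizable, and no nonempty relatively open subset of $K$ is $a$-tame. Neither notion refers to a learner.

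**Theorem 2.** *Let $C$ be an analytic VC class, and let $a\ge1$.*

1. *If $C$ contains an $a$-wild set, then $a$ is not a label exponent of $(C,P)$.*
2. *If $C$ contains no $a$-wild set, then $2a$ is a label exponent of $(C,P)$.*

*Hence $(C,P)$ is learnable at an exponential rate if and only if, for some finite $a$, the class contains no $a$-wild set. If $C$ is closed, it suffices to consider compact wild sets.*

**Planar separators example.** We embed a tree of the kind used by Balcan et al. (2010). Let $N_j=2^{2^j}$. Starting from $[0,1]$, place $N_j$ disjoint closed intervals of level $j$ inside each interval of level $j-1$. Represent $[u,v]$ by the point $(u+v,uv)\in\mathbb R^2$. For each $j\ge1$, divide mass $2^{-j}$ equally among the points of level $j$. Each of them has mass more than $N_j^{-3}$.

The halfplane $tx_1-x_2-t^2\ge0$ contains the point of $[u,v]$ exactly when $t\in[u,v]$. So every infinite branch of the tree gives a separator that, among these points, is positive exactly on the branch. These separators form a compact set $K$, as they are a continuous image of the space of branches.

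A nonempty open subset $O$ of $K$ contains all branches through some node. For large $j$, fix a descendant of that node at level $j-1$, and choose one branch through each of its children. This list is $N_j^{-3}$-spread. Every point of positive mass is positive for all of its members or for at most one. Hence $\kappa(O,N_j^{-3})\ge N_j$, and $K$ is $a$-wild for every $a$.

### 5.2 Proof of Theorem 2

We first adapt the aggregation argument of Balcan et al. (2010). This step does not need analyticity.

**Lemma 3.** *If a VC class is the union of $a$-tame sets $V_1,V_2,\dots$, with $a\ge1$, then $2a$ is a label exponent.*

*Proof.* Given $(n,\delta)$, let $L=\lfloor n/(40\ln(2n/\delta))\rfloor$. For each $i\le L$, find the smallest $\epsilon_i\in\{2^{-2},\dots,2^{-n}\}$ with $\Lambda(V_i,\epsilon_i,\delta/2)\le n/(4i^2)$, and run the corresponding learner. Skip $i$ if there is no such value. Apply SELECT to the outputs with confidence parameter $\delta/2$. Each of the two stages uses at most $n/2$ labels.

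Let $h^*\in V_i$. By tameness and Theorem 1, there is a constant $c_i$ such that $n\ge c_i\ln^{2a}(1/(\epsilon\delta))$ implies both $L\ge i$ and $\epsilon_i\le\epsilon/4$. The output then has error at most $\epsilon$ with probability at least $1-\delta$. ∎

The rest is a category argument, of the kind used for packing dimension (Tricot, 1982).

For item 1, suppose $a$ is a label exponent. The sets $C_m=\{h:c_h\le m\}$ cover $C$, and they are $a$-tame by the lower bound in Theorem 1. By (2), so are their closures. If $K\subseteq C$ is nonempty and completely metrizable, Baire's theorem shows that some $\overline{C_m}$ contains a nonempty relatively open subset of $K$. Thus $K$ is not $a$-wild.

For item 2, call a set *small* if countably many $a$-tame sets cover it. By (2), these sets may be taken closed. If $C$ is small, Lemma 3 applies.

Otherwise, Fact 2 gives a $G_\delta$ subset $Z$ of $\overline C$ that lies in $C$ and is not small. When $C$ is closed, take $Z=C$. Remove from $Z$ all of its small relatively open subsets. By separability, the removed part is small. The remainder $K$ is therefore nonempty. It is closed in $Z$, so it is completely metrizable, and it is compact when $C$ is closed.

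If $O$ is open and $K\cap O$ is $a$-tame, then $Z\cap O$ is small and was removed. Hence $K\cap O$ is empty. This shows that $K$ is $a$-wild. ∎

## 6 Typical Targets

Fix measurable feature maps $\phi_1,\dots,\phi_k:\mathcal X\to\mathbb R^D\setminus\{0\}$ and a function $g:\{\pm1\}^k\to\{\pm1\}$. For $w=(w_1,\dots,w_k)\in\mathbb R^{kD}$, let
$$h_w(x)=g\big(\operatorname{sign}\langle w_1,\phi_1(x)\rangle,\dots,\operatorname{sign}\langle w_k,\phi_k(x)\rangle\big).$$
These are VC classes. They include affine separators, polynomial thresholds, unions of intervals, polytopes, decision trees and threshold networks.

"Almost every" refers to Lebesgue measure on $w$, and the null set may depend on $P$. The example in Section 5.1 shows that some exceptional set is unavoidable. Since $h_w$ is invariant under positive scaling, we may take $w$ uniform on $[-1,1]^{kD}$.

### 6.1 Linear Separators

The *balance* of a hyperplane in a convex body is the fraction of the volume on its smaller side. Algorithm 2 receives a finite set of hyperplanes and may ask on which side of each one $w$ lies. A *cell* is a component of the cube after the hyperplanes are removed.

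> **Algorithm 2: LOCATE$(\text{hyperplanes},\beta)$**
>
> 1. Set $K\gets[-1,1]^D$ and $\eta\gets(\beta/D)^D/e$.
> 2. While some hyperplane has balance at least $\eta$ in $K$, query one of largest balance, and replace $K$ by the side containing $w$.
> 3. Return the centroid of $K$.

**Theorem 3.** *Let $h_w(x)=\operatorname{sign}\langle w,\phi_1(x)\rangle$. There is a learner, not depending on $P$, with the following property. For every $P$ and almost every target $w$, with probability one, its error with budget $n$ is at most $e^{-n/(20D)}$ for all large $n$. It examines at most $\lceil e^{n/(5D)}\rceil$ unlabeled examples.*

The exponent is optimal up to an absolute constant. Let $D\ge2$, and let $\phi_1(x)$ be uniform on the sphere. The targets within $\epsilon$ of any one classifier occupy a fraction $O_D(\epsilon^{D-1})$ of the directions. Given its pool and coins, a learner has at most $2^n$ outputs. By the Borel–Cantelli lemma, its error eventually exceeds $e^{-n/(D-1)}$ for almost every target.

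### 6.2 Proof of Theorem 3

The main point is that whenever no balanced query is available, there is a fixed chance that the search is almost over. We use an elementary floating-body estimate; Bárány and Larman (1988) give sharp estimates of this kind.

**Lemma 4.** *Let $K\subset\mathbb R^D$ be a convex body with centroid $z$, and let $0<t<1$. Every hyperplane meeting $K_t:=z+t(K-z)$ has balance at least $(1-t)^D/e$ in $K$.*

*Proof.* Suppose the hyperplane contains $y=(1-t)z+tv$, with $v\in K$. The body $(1-t)K+tv$ lies in $K$, has centroid $y$, and has relative volume $(1-t)^D$. Apply Fact 3 to this body. ∎

**Lemma 5.** *Fix at most $m$ hyperplanes and $0<\beta\le1/2$, and let $w$ be uniform on $[-1,1]^D$. With probability at least $1-3\beta$, LOCATE returns a point of the cell of $w$ after at most*
$$q(m,\beta):=4D\ln(m+1)+c_D\,\beta^{-D-1}$$
*queries, where $c_D$ depends only on $D$.*

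*Proof.* Given the answers so far, $w$ is uniform on $K$. At termination, apply Lemma 4 with $t=1-\beta/D$. No hyperplane meets $K_t$, so $K_t$ lies in one cell. It contains the centroid, and it contains $w$ with probability $t^D\ge1-\beta$.

Call a query *strong* if its balance is at least $1/4$, and *weak* otherwise. There are at most $(m+1)^D$ cells. So with probability at least $1-\beta$, the cell of $w$ occupies at least a fraction $\beta(m+1)^{-D}$ of the cube. Each strong query multiplies the volume of $K$ by at most $3/4$. The number of strong queries is then at most $4D\ln(m+1)+4\ln(1/\beta)$.

Just before a weak query, every balance is below $1/4$. Apply Lemma 4 with $t=1/(4D)$, for which $(1-t)^D/e\ge3/(4e)>1/4$. The current set $K_t$ lies in one cell, and it contains $w$ with conditional probability $p:=(4D)^{-D}$.

If it does contain $w$, this set survives all later queries. Each query multiplies the volume by at most $1-\eta$. So at most $R:=\lceil\eta^{-1}\ln(1/p)\rceil$ queries remain, counting the present one.

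Applying this to weak queries number $1,R+1,2R+1,\dots$ shows that there are more than $iR$ weak queries with probability at most $(1-p)^i$. Take $i=\lceil p^{-1}\ln(1/\beta)\rceil$. This probability is then at most $\beta$, and $iR+4\ln(1/\beta)\le c_D\beta^{-D-1}$. ∎

We now prove the theorem. Given $n\ge4$, put
$$j=\lfloor\log_2n\rfloor,\qquad m_j=\big\lceil e^{2^j/(5D)}\big\rceil,\qquad\beta_j=j^{-2}.$$
Run LOCATE on the hyperplanes $\phi_1(x)^\perp$ of the first $m_j$ pool points, stopping after $2^j$ queries if necessary. Return $h_z$, where $z$ is the final centroid. This run depends on $n$ only through $j$.

For large $j$, we have $q(m_j,\beta_j)\le2^j$. By Lemma 5 and Fact 4, with probability at least $1-4j^{-2}$ over the target and the pool,
$$\operatorname{err}(h_z)\le m_j^{-1/2}\le e^{-n/(20D)}.$$
The failure probabilities are summable in $j$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

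### 6.3 Boolean Combinations

For $k>1$, version spaces are not convex, and a label need not reveal the output of any one separator. We handle this by trying every coarse guess of $w$. The correct guess identifies points whose labels do reveal a chosen separator. A translation argument shows that these points usually determine that separator wherever it matters.

**Theorem 4.** *For every $g$ and $\phi_1,\dots,\phi_k$, there is a learner, not depending on $P$, with the following property. For every $P$ and almost every target $w$, with probability one, its error with budget $n$ is at most*
$$\exp\big(-\tfrac14\,n^{1/(kD+2)}\big)$$
*for all large $n$. Consequently, for every $P$, the class is learnable at an exponential rate after a null set of parameters is removed.*

Appendix C contains the proof.

## 7 Discussion

Constellations decide whether a class and a distribution admit an exponential rate. For classes built from linear separators, removing a null set of targets always eliminates the obstruction.

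Theorem 2 locates the best label exponent only within a factor of two, and its learner may need a very large pool. Theorems 3 and 4 are asymptotic, and the constant $c_D$ is of order $D^{O(D)}$.

Two questions remain. Do $O(\log(1/\epsilon))$ labels suffice for almost every Boolean combination? Does Theorem 3 extend to bounded label noise with a pool of polynomial size?

## Appendix A: Facts Used in the Proofs

**Fact 1** (Haussler, 1995). Let $0<r<1$. Under any distribution, a subset of a class of VC dimension $d$ whose pairwise distances exceed $r$ has at most $e(d+1)(2e/r)^d$ members.

**Fact 2** (Solecki, 1994). Let $\mathcal I$ be a family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ set that cannot be so covered.

**Fact 3** (Grünbaum, 1960). A hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of the volume on each side.

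**Fact 4** (Blumer et al., 1989). Suppose the target lies in a suitably measurable class of VC dimension $d$. With probability at least $1-\beta$, every member consistent with $m\ge2$ i.i.d. labeled examples has error $O((d\ln m+\ln(1/\beta))/m)$.

## Appendix B: The Subroutine SELECT

SELECT compares pairs in decreasing order of distance, following Mahalanabis and Štefankovič (2008). Let $t=\lceil18\ln(L/\delta)\rceil$. While two surviving classifiers are at positive distance, it takes a farthest pair and requests the labels of $t$ draws from $P$ conditioned on their disagreement. It discards one of the two that is wrong on at least half of these points. At the end it returns any survivor.

*Proof of Lemma 2.* There are fewer than $L$ comparisons. Let $h$ be a classifier with the smallest error, $\alpha$. Against an opponent at distance more than $3\alpha$, it is wrong on each draw with probability below $1/3$. By Hoeffding's inequality, it is discarded with probability at most $e^{-t/18}\le\delta/L$.

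So with probability at least $1-\delta$, either $h$ survives, or it is discarded at a time when all survivors are within $3\alpha$ of it. In both cases the output has error at most $4\alpha$. ∎

## Appendix C: Proof of Theorem 4

We first treat a fixed pool. Constants in this appendix depend only on $k$ and $D$.

**Lemma 6.** *Fix a set $U$ of at most $m$ points, with $m\ge2$, and let $0<\beta\le1/2$. Let $w$ be uniform on $[-1,1]^{kD}$. There is a procedure that uses $O\big((\beta^{-1}\ln m)^{kD}\,q(m,\beta)\big)$ labels and recovers $h_w$ on all of $U$ with probability $1-O(\beta)$.*

### C.1 Description of the Procedure

Rescale the features so that $\|\phi_l(x)\|_\infty=1$. For each $x$ and $l$, choose a signed coordinate vector $u_l(x)$ with $\langle u_l(x),\phi_l(x)\rangle=1$. The *type* of $x$ is $(u_1(x),\dots,u_k(x))$.

A *task* is a triple $T=(u,i,b)$. Here $u$ is a type, $i\in[k]$, and $b=(b_l)_{l\ne i}$ is a setting of the other inputs at which flipping input $i$ changes $g$. There are at most $k(4D)^k$ tasks. For $v\in\mathbb R^{kD}$ and $t\in\mathbb R$, define
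$$U_T(v,t):=\{x\in U\text{ of type }u:\ b_l\langle v_l,\phi_l(x)\rangle\ge t\text{ for all }l\ne i\}.$$
This set shrinks as $t$ grows, and it does not depend on $v_i$. Within task $T$, an *$S$-cell* is a cell of $[-1,1]^D$ cut out by the hyperplanes $\phi_i(x)^\perp$, $x\in S$.

Let $r=\beta/(4kD\ln(m+1))$. A *guess* is a point $v$ obtained by rounding each coordinate of a point of $[-1,1]^{kD}$ to the nearest multiple of $r/D$. There are $O((\beta^{-1}\ln m)^{kD})$ guesses. For each guess, the procedure does the following.

1. For each task $T$, put $I_T=U_T(v,2r)$ and $O_T=U_T(v,-r)$. Run LOCATE on the hyperplanes of $I_T$ for at most $q(m,\beta)$ queries. Convert each label into a value of input $i$ by assuming that the other inputs equal $b$.
2. For each task $T$, take the $I_T$-cell of the returned point, and choose a largest $O_T$-cell inside it. This assigns a value of input $i$ to every point of $O_T$.
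3. For each $x\in U$, fix every input $l$ with $|\langle v_l,\phi_l(x)\rangle|>r$ to $\operatorname{sign}\langle v_l,\phi_l(x)\rangle$. For each remaining input $i$ on which the restricted function $g$ depends, choose a setting $b$, extending the fixed inputs, at which it does. Take the value of input $i$ from the task $T=(u,i,b)$, where $u$ is the type of $x$. Evaluate $g$ to label $x$.

Step 3 is well defined. The chosen $b$ satisfies $b_l\langle v_l,\phi_l(x)\rangle\ge-r$ for all $l\ne i$, so $x\in O_T$.

A guess is dropped if one of its calls to LOCATE does not finish. Every other guess yields a labeling of $U$. While two different labelings survive, the procedure requests a label on which they differ and discards those that are wrong. This costs at most one label per guess, so the stated label bound holds.

### C.2 Proof of Lemma 6

It suffices to show that, with probability $1-O(\beta)$, the guess $v$ obtained by rounding $w$ yields the true labeling. For this guess, $|\langle v_l-w_l,\phi_l(x)\rangle|\le r$ for all $l$ and $x$. Thus the inputs fixed in Step 3 are correct, and it remains to check Step 2.

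Fix a task $T=(u,i,b)$. The same inequality gives
$$I_T\subseteq U_T(w,r),\qquad U_T(w,3r)\subseteq I_T\subseteq O_T\subseteq U_T(w,-2r). \tag{3}$$
By the first inclusion, the other inputs do equal $b$ on $I_T$, so LOCATE receives correct answers. The set $I_T$ depends only on $(w_l)_{l\ne i}$, which is independent of $w_i$. By Lemma 5, Step 1 finds the $I_T$-cell of $w_i$ with probability at least $1-3\beta$.

Next we show that the $O_T$-cell of $w_i$ usually fills most of this cell. Let $\psi(w,t)$ be minus the logarithm of the fraction of the cube occupied by the $U_T(w,t)$-cell of $w_i$. It is defined for arbitrary $(w_l)_{l\neq i}$, and it is nonincreasing in $t$. It lies in $[0,\Psi(w_i)]$, where $\Psi$ is the same quantity for the $U$-cell. The mean of $\Psi$ is the entropy of that cell, so
$$\mathbb E\,\Psi\le D\ln(m+1).$$

Let $\xi\in\mathbb R^{kD}$ have blocks $\xi_l=b_lu_l$ for $l\ne i$, and $\xi_i=0$. On points of type $u$, adding $5r\xi$ to $w$ raises each quantity $b_l\langle w_l,\phi_l(x)\rangle$ by exactly $5r$. Therefore
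$$\psi(w,-2r)=\psi(w+5r\xi,\,3r).$$
This translation fixes $w_i$ and moves $k-1$ other coordinates by $5r$ each. It changes the uniform distribution of the other blocks by at most $5kr/2$ in total variation. Conditioning on $w_i$, we obtain
$$\mathbb E\big[\psi(w,-2r)-\psi(w,3r)\big]\le\frac{5kr}2\,\mathbb E\,\Psi\le\frac{5\beta}8.$$

The difference is nonnegative, and $5/8<\ln2$. By Markov's inequality, it is below $\ln2$ with probability at least $1-\beta$. In that event, (3) shows that the $O_T$-cell of $w_i$ has more than half the volume of its $I_T$-cell. If Step 1 succeeded, Step 2 therefore chooses it.

Each task thus fails with probability at most $4\beta$. A union bound over the tasks proves the lemma. ∎

### C.3 From Fixed Pools to Rates

Given a large budget $n$, let $j$ be the largest integer with $2^{j(kD+2)}\le n$. Apply Lemma 6 to the first $m_j=\lceil e^{2^j}\rceil$ pool points, with $\beta=j^{-2}$. Return a member of the class consistent with the resulting labeling, if there is one. The number of labels is
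$$O\big((2^jj^2)^{kD}(2^j+j^{2D+2})\big),$$
which is at most $2^{j(kD+2)}$ for large $j$.

By Lemma 6 and Fact 4, with probability $1-O(j^{-2})$ over the target and the pool, the error is at most
$$m_j^{-1/2}\le e^{-2^{j-1}}\le\exp\big(-\tfrac14n^{1/(kD+2)}\big).$$
The Borel–Cantelli lemma and Fubini's theorem give the first claim of Theorem 4.

For the second claim, let $V_N$ consist of the targets for which this error bound holds with probability at least $2/3$ at each budget $n\ge N$. These sets cover almost every parameter. By the lower bound in Theorem 1, each $V_N$ is $(kD+2)$-tame. Lemma 3 now applies to their union. ∎
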